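# When Inactive Covariates Calibrate Unknown Measurement Error in Function-on-Scalar Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Corrections for covariate measurement error usually require the error covariance, or extra data from which to estimate it. We determine when sparsity can replace this information in function-on-scalar regression. Suppose that the errors are uncorrelated, with unknown positive variances, and that the $s$ active coefficient functions are linearly independent. Then the true coefficients are the unique sparsest fit to the second moments if and only if, in the partial correlation graph of the covariates, every vertex that is active or has an active neighbor also has an inactive neighbor. Two inactive covariates can therefore calibrate any number of active ones.

We also construct a polynomial-time estimator. Consider Gaussian models with well-conditioned design and coefficients, residual covariance of bounded norm and trace at most $d\ge s$, identification strength $\kappa\le1/100$, and $p\ge3s^2$ covariates. Once the sample size $n$ exceeds a constant multiple of $d+\kappa^{-2}\log p$, the estimator selects the active set with high probability and, after truncation, attains the minimax rate $s(d+\kappa^{-2})/n$. Below a smaller multiple, no estimator improves on the order of the zero estimator. Under stronger conditions, similar upper bounds hold for sub-Gaussian data and for sparse error covariances of unknown pattern. For linearly dependent coefficient functions, we give a generic identification threshold and a computational lower bound.

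*Key words and phrases:* function-on-scalar regression, identifiability, measurement error, minimax rate, variable selection.

## 1. Introduction

Function-on-scalar regression explains a random curve by a vector of scalar covariates. When the covariates are measured exactly, group penalties can remove those with no effect (Chen et al., 2016; Barber et al., 2017). Sun and Yi (SS-2023-0100) treated additive covariate error by debiasing the least squares loss. They proved estimation consistency, selection consistency and asymptotic normality for a fixed number of covariates.

Their correction needs the error covariance $\Sigma$, or replicates or validation data for estimating it. Their application, a study of children's physical activity, offered none of these. They therefore refitted the model over a grid of values of $\Sigma$, and cautioned that this cannot show which fit is right. High-dimensional corrections have the same requirement (Loh and Wainwright, 2012; Datta and Zou, 2017; Wu et al., 2020). The selector of Rosenbaum and Tsybakov (2010) avoids it, but its error bound vanishes only as the measurement error does.

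Without side information, second moments generally give only a set of possible coefficients (Klepper and Leamer, 1984; Chalak and Kim, 2020). Point estimation has relied on non-Gaussian covariates (Reiersøl, 1950; Ben-Moshe, 2021), or on diagonal or isotropic noise in the responses (Molstad et al., 2021; Gupta et al., 2026). The latter assumption is unsuitable for curves. Closest to our work is Geraci (1976), who used *known* overidentifying restrictions in simultaneous equations to compensate for unknown error variances. Kang et al. (2016) used sparsity to deal with unknown exclusions in a different problem, that of invalid instruments.

In this paper, the exclusions, the error variances and the residual covariance are all unknown, and the data may be Gaussian. Our contributions are threefold.

First, for uncorrelated errors and linearly independent active coefficient functions, we give a necessary and sufficient graphical condition for identification. When it holds, the sparsest fit in a population sensitivity analysis is the true one.

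Secondly, under the eigenvalue and separation conditions of Section 5, we construct a polynomial-time estimator that allows $p\gg n$. For Gaussian data, uncorrelated errors and $p\ge 3s^2$, its rate and sample size requirement are optimal up to constants.

Finally, we quantify what the functional response contributes. If the coefficient functions span $r$ dimensions, the generic identification threshold is $s/r$ inactive covariates. Unless $\mathrm{NP}=\mathrm{RP}$, efficient worst-case recovery is impossible for a scalar response, and even for $r\ge s-s^{\delta}$ with fixed $\delta>0$.

Our selection step adapts the subspace test of MUSIC (Schmidt, 1986; Lee et al., 2012) to a dictionary whose entries are partly unknown. One of our obstructions to identification is related to the leaf exchanges in noisy graphical models (Katiyar et al., 2019; Zahin et al., 2022).

Section 2 introduces the model, and Section 3 treats identification. Section 4 describes the algorithm, and Section 5 gives its statistical properties. Examples and a discussion follow. All proofs are in the supplementary material at the end.

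## 2. Function-on-Scalar Model

### 2.1 Model and Notation

Let $H$ be a real separable Hilbert space. It may be an $L_2$ space, or $\mathbb R^m$ with the averaged inner product for curves recorded on a common grid. We observe $n$ independent copies of $(W,Y)\in\mathbb R^p\times H$, where
$$Y=\sum_{j=1}^pX_j\beta_j+\varepsilon=\beta^\top X+\varepsilon,\qquad W=X+U. \tag{2.1}$$
The variables $X,U,\varepsilon$ are centered, square integrable and mutually uncorrelated. Their covariances $\Sigma_X$, $\Sigma$ and $C_\varepsilon$ are unknown, and $\Sigma_X$ is positive definite with inverse $\Omega$.

We treat $\beta$ as a matrix with rows $\beta_j\in H$. Let $S=\{j:\beta_j\ne0\}$, $s=|S|\ge1$ and $r=\operatorname{rank}\beta$. Subscripts select rows or submatrices, and $e_j$ is a coordinate vector. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

The observable second moments are
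$$\Gamma=\operatorname{Cov}(W)=\Sigma_X+\Sigma,\qquad G=\operatorname{Cov}(W,Y)=\Sigma_X\beta,\qquad C_Y=\beta^\top G+C_\varepsilon .$$
Let $L\subset\mathbb R^p$ be the range of $G$. If $r=s$, then
$$L=\{\Sigma_Xa:\ a\text{ is supported on }S\}. \tag{2.2}$$

### 2.2 Sensitivity Analysis and Identification

Suppose that $\Sigma$ is diagonal. Call $(\beta',\Sigma')$ *compatible* if $\Sigma'$ is nonnegative and diagonal, $\Gamma-\Sigma'$ is positive definite, and
$$\beta'=(\Gamma-\Sigma')^{-1}G,\qquad C_Y-\beta'^\top G\succeq0 .$$
Thus $\beta'$ is the population target of the debiased loss when $\Sigma'$ is assumed. For Gaussian data, the compatible pairs correspond exactly to the Gaussian models that produce the observed law.

We say that $\beta$ is *identified* if it is the only compatible $\beta'$ with at most $s$ nonzero rows. In other words, it is the unique sparsest fit.

## 3. Measurement Error and Variable Selection

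### 3.1 Linearly Independent Coefficient Functions

Let $r=s$ and $j\in S$. There is an $h\in H$ with $\beta h=e_j$, so
$$W_j-\langle Y,h\rangle=U_j-\langle\varepsilon,h\rangle .$$
If $\Sigma$ is diagonal, this residual is uncorrelated with every $W_\ell$, $\ell\neq j$, and its covariance with $W_j$ is $\Sigma_{jj}$. This suggests both a test for activity and an estimate of the error variance. The next theorem says when they work.

Call distinct indices $j$ and $\ell$ *neighbors* if $\Omega_{j\ell}\neq0$, and consider the following condition.

**(TD)** Every index that is active, or has an active neighbor, has an inactive neighbor.

Apart from isolated inactive vertices, (TD) says that $S^c$ is a total dominating set of the graph.

**Theorem 1.** *Let $\Sigma$ be diagonal and $r=s$.*

*(i) If (TD) holds, then $\beta$ is identified. Moreover, every compatible pair with at most $s$ nonzero rows has $\Sigma'_{jj}=\Sigma_{jj}$ for all $j\in S$.*

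*(ii) If (TD) fails and $\Sigma_{jj}>0$ for all $j\in S$, then $\beta$ is not identified.*

Outside a null set of matrices $\Sigma_X$, the graph is complete. Condition (TD) then reads $p\ge s+2$.

### 3.2 Coefficient Functions of Arbitrary Rank

Fix $S$, an integer $1\le r\le s$, and an $r$-dimensional subspace of $H$ containing the coefficient functions. Then $\beta_S$ is an $s\times r$ matrix.

**Theorem 2.** *The following statements hold for Lebesgue almost every $(\Sigma_X,\Sigma,\beta_S)$ with $\Sigma$ positive and diagonal.*

*(i) If $r(p-s)>s$, then $\beta$ is identified.*

*(ii) If $r(p-s)<s$ and $C_\varepsilon\succeq\delta\beta^\top\beta$ for some $\delta>0$, then $\beta$ is not identified.*

Each inactive covariate thus counts as $r$ instruments, although we do not know which covariates are inactive.

## 4. Computational Issues and Tuning Parameters

We now allow correlated errors. Suppose that column $j$ of $\Sigma$ is supported on a known set $N_j$ of size at most $q$, where $q\ge1$. Uncorrelated errors correspond to $N_j=\{j\}$, and an exactly measured covariate has $N_j=\emptyset$.

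The algorithm uses a threshold $\lambda$ and the constant $K$ of Section 5. Put $\gamma=K^{-2}$. Split the sample into four folds of size at least $\lfloor n/4\rfloor$. Let $\hat G^{(i)},\hat\Gamma^{(i)}$ be the empirical second moments of fold $i$, and let $\hat G,\hat\Gamma$ be those of the full sample.

**Step 1 (screening).** Let $J=\{j:\|\hat G^{(1)}_j\|\ge3\gamma/4\}$, and set the other rows of $\hat G^{(1)}$ to zero. Keep the singular values of this matrix that exceed $\gamma/2$. The corresponding left and right singular vectors form the rows of $Q_1$ and $P$. For any $Q$ of the same shape as $Q_1$, define
$$\hat\Pi^{(i)}(Q)=I-\hat G^{(i)}P^\top\big(Q\hat G^{(i)}P^\top\big)^{-1}Q,\qquad i=2,3. \tag{4.1}$$
This estimates a projection with kernel $L$.

**Step 2 (selection).** Let $\mathcal V_j$ consist of the vectors $v$ supported on $N_j$ with $\|v\|_\infty\le K$. Put
$$\Psi_j(Q,v)=\big\|\hat\Pi^{(2)}(Q)(\hat\Gamma^{(4)}e_j-v)\big\|_\infty,\qquad
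\hat S=\Big\{j\in J:\min_{v\in\mathcal V_j}\Psi_j(Q_1,v)\le\lambda\Big\}.$$

**Step 3 (calibration).** Let $Q_{\hat S}$ select the coordinates in $\hat S$. For $j\in\hat S$, choose a set $I_j$ of $|N_j|$ rows that maximizes $|\det\hat\Pi^{(2)}(Q_{\hat S})_{I_jN_j}|$. Let $\hat v_j$ be the vector supported on $N_j$ that solves
$$\big\{\hat\Pi^{(3)}(Q_{\hat S})(\hat\Gamma^{(4)}e_j-\hat v_j)\big\}_{I_j}=0 .$$

**Step 4 (correction).** Put $\hat\Sigma=(\hat v_j(i))_{i,j\in\hat S}$ and
$$\hat\beta_{\hat S}=(\hat\Gamma_{\hat S\hat S}-\hat\Sigma)^{-1}\hat G_{\hat S},\qquad\hat\beta_{\hat S^c}=0. \tag{4.2}$$

If any step is undefined, return zero. Step 2 consists of linear programs, and the curves enter the computation only through their inner products. For fixed $q$, the running time is polynomial in $n$ and $p$.

The procedure relies on $r=s$. No efficient method can weaken this assumption much while covering all identified models.

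**Theorem 3.** *Fix $\delta\in(0,1)$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm returns $S$ from the exact rational moments $(\Gamma,G,C_Y)$ for every identified model with diagonal $\Sigma$ and $r=1$. The same holds with $r\ge s-s^\delta$ in place of $r=1$. Both statements remain true when the eigenvalues of $\Sigma_X$ and $\Gamma$ are confined to a suitable fixed compact subinterval of $(0,\infty)$.*

With $\Sigma$ known, the same task only requires solving a linear system.

## 5. Theoretical Properties

Fix $K\ge1$, an integer $d\ge s$, and $\kappa\in(0,1]$. Let $A=(\Sigma_X)_{S^cS}(\Sigma_X)_{SS}^{-1}$ be the matrix of regression coefficients of $X_{S^c}$ on $X_S$.

**(A1)** The eigenvalues of $\Sigma_X$ and $\Gamma$, and the $s$ singular values of $\beta_S$, lie in $[K^{-1},K]$. Also $\|C_\varepsilon\|\le K$ and $\operatorname{tr}C_\varepsilon\le d$.

**(A2)** Every continuous linear functional $\zeta$ of $(W,Y)$ has sub-Gaussian norm at most $K(\mathbb E\zeta^2)^{1/2}$.

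**(A3)** We have $\Sigma_{\ell j}=0$ for $\ell\notin N_j$, where $|N_j|\le q$, and $\ell\in N_j$ if and only if $j\in N_\ell$.

**(A4)** (a) For every $j\in S$ and every $u$ supported on $N_j$,
$$\|u_{S^c}-Au_S\|_\infty\ge\kappa\|u\|_\infty .$$
(b) For every $k\notin S$ with $\|G_k\|\ge\gamma/2$ and every $a\in\mathbb R^S$,
$$\max_{\ell\notin N_k}|\operatorname{Cov}(X_\ell,X_k-a^\top X_S)|\ge\kappa .$$

For $N_j=\{j\}$, part (a) asks that each column of $A$ have an entry of size at least $\kappa$. Part (b) prevents an inactive covariate from imitating an active one. Together they are a quantitative form of (TD).

**Lemma 1.** *Let $r=s$ and $N_j=\{j\}$. Suppose that the absolute row sums of $\Omega$ are at most $R$, where $R\ge1$. If every $j$ with $G_j\neq0$ has an inactive neighbor $\ell$ with $|\Omega_{\ell j}|\ge\omega$, then (A4) holds with $\kappa=\omega/(2R^2)$. In particular, (TD) implies (A4) for some $\kappa>0$.*

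Below, $c$ and $C$ denote positive constants that depend only on $(K,q)$. Let $\beta^\circ$ be the oracle estimator, given by (4.2) with the true $S$ and $\Sigma_{SS}$. Put $\iota=0$ if $(W,Y)$ is Gaussian, and $\iota=s/n$ otherwise.

**Theorem 4.** *Assume (A1)–(A4), and let $\alpha\in(0,1/2)$. Take $\lambda=C_1\{\sqrt{\log(p/\alpha)/n}+\iota\}$ for a suitable $C_1=C_1(K,q)$. Suppose that*
$$n\ge C\{d+\kappa^{-2}\log(p/\alpha)\}. \tag{5.1}$$
*In the non-Gaussian case, suppose also that $n\ge Cs\min(s,\kappa^{-2})$. Then there is an event $\mathcal E$ of probability at least $1-\alpha$ on which $\hat S=S$, and*
$$\mathbb E\big[\|\hat\beta-\beta\|_F^2\mathbf 1_{\mathcal E}\big]\le C\,\frac{s(d+\kappa^{-2})}{n},\qquad
\mathbb E\big[\|\hat\beta-\beta^\circ\|_F^2\mathbf 1_{\mathcal E}\big]\le\frac{Cs}{\kappa^2}\Big(\frac1n+\iota^2\Big). \tag{5.2}$$

The procedure does not need to know $s$, $d$ or $\kappa$. In $\lambda$, one may replace $s$ by the number of rows of $P$, which equals $s$ on $\mathcal E$.

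The pattern of $\Sigma$ can also be unknown. In that case, let $\mathcal V_j$ contain all vectors with at most $q$ nonzero entries and $\|v\|_\infty\le K$. In Step 3, let $\hat v_j$ minimize $\Psi_j(Q_{\hat S},\cdot)$ over $\mathcal V_j$. In Step 4, use $\hat\Sigma_{ij}=\hat v_j(i)\mathbf 1\{\hat v_i(j)\ne0\}$.

**Corollary 1.** *In Theorem 4, replace (A3) by the assumption that each column of $\Sigma$ has at most $q$ nonzero entries. Assume that (A4) holds with $N_j$ and $N_k$ replaced by every set of at most $2q$ indices. Then the modified procedure has $\hat S=S$ on an event $\mathcal E$ of probability at least $1-\alpha$, and*
$$\mathbb E\big[\|\hat\beta-\beta\|_F^2\mathbf 1_{\mathcal E}\big]\le Cs\{d+\kappa^{-2}\log(p/\alpha)\}/n .$$
*If $p-s\ge2q+1$, this version of (A4) holds with some $\kappa>0$ for almost every $\Sigma_X$.*

For a limiting distribution with diagonal $\Sigma$, refit after selection. Put
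$$\hat A=\hat G_{\hat S^c}\hat G_{\hat S}^\top(\hat G_{\hat S}\hat G_{\hat S}^\top)^{-1},\qquad
\tilde\Sigma_{jj}=\frac{\{\hat A^\top(\hat A\hat\Gamma_{\hat S\hat S}-\hat\Gamma_{\hat S^c\hat S})\}_{jj}}{(\hat A^\top\hat A)_{jj}} .$$
Let $\tilde\beta$ be given by (4.2) with the diagonal matrix $\tilde\Sigma$.

**Corollary 2.** *Fix a model with diagonal $\Sigma$ that satisfies (A1), (A2) and (TD). Take $N_j=\{j\}$ and $\alpha=1/n$. As $n\to\infty$, $\mathbb P(\hat S=S)\to1$, and $\sqrt n(\tilde\beta-\beta)$ converges weakly to a centered Gaussian element of $H^p$.*

We turn to optimality. Let $\mathcal P$ be the class of Gaussian models with $|S|=s$ that satisfy (A1)–(A4) with $N_j=\{j\}$. Define
$$\mathcal R_n=\inf_{\check\beta}\sup_{\mathcal P}\mathbb E\|\check\beta-\beta\|_F^2,\qquad n_*=d+\kappa^{-2}\log p .$$

**Theorem 5.** *Let $K\ge8$, $\kappa\le1/100$, $p\ge3s$ and $\dim H\ge d$.*

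*(i) For every $n$, $\mathcal R_n\ge cs\min\{1,(d+\kappa^{-2})/n\}$.*

*(ii) If $n\le c\kappa^{-2}\log(p/s)$, then $\mathcal R_n\ge s/8$. Moreover, every selector $\check S$ has $\mathbb P(\check S=S)\le(3/4)^s$ for some model in $\mathcal P$.*

*(iii) If $p\ge3s^2$, then*
$$\mathcal R_n\asymp s\quad\text{for }n\le cn_*,\qquad\qquad\mathcal R_n\asymp\frac{s(d+\kappa^{-2})}{n}\quad\text{for }n\ge Cn_* .$$
*The second rate is attained by $\hat\beta$ with $\alpha=1/(n\kappa^2)$, projected onto the Frobenius ball of radius $K\sqrt s$.*

**Remark 1.** The dimension $p$ affects the required sample size but not the rate. For fixed $\kappa$ and $d\asymp s$, the requirement is of order $s+\log p$. No irrepresentable condition is imposed, and the measurement errors need not be small.

**Remark 2.** Our proof of the lower bound $sd/n$ remains valid when $X$, $S$ and $\Sigma$ are revealed. Hence, for $n\ge Cn_*$, unknown measurement error leaves the order of the risk unchanged when $\kappa^{-2}\lesssim d$. For Gaussian data with $d\kappa^2\to\infty$, (5.2) also shows that the squared distance to the oracle on $\mathcal E$ is of smaller order than the minimax risk.

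## 6. Examples

**Two inactive covariates.** Let $p=s+2$, let $X_1,\dots,X_s,\xi,\xi'$ be independent standard normal variables, and put
$$X_{s+1}=s^{-1/2}\sum_{j\le s}X_j+\xi,\qquad X_{s+2}=\xi+\xi',\qquad S=\{1,\dots,s\}.$$
Every covariate may have its own unknown error variance. The first row of $A$ has all entries equal to $s^{-1/2}$. Also $G_{s+2}=0$, and $\operatorname{Cov}(X_{s+2},X_{s+1}-a^\top X_S)=1$ for every $a$. Thus (A4) holds with $\kappa=s^{-1/2}$.

For Gaussian data satisfying (A1), Theorem 4 gives squared error of order $sd/n$ once $n\gtrsim d+s\log(s/\alpha)$. When $\operatorname{tr}C_\varepsilon\asymp d$, this is the order attained by least squares on the true active covariates.

**Autoregressive design.** Let $(\Sigma_X)_{ij}=\rho^{|i-j|}$ with fixed $0<|\rho|<1$. The graph is a path. Condition (TD) holds exactly when the indices $2$ and $p-1$ are inactive and no two active indices differ by two. In that case, Lemma 1 gives a value of $\kappa$ that depends only on $\rho$. The common simulation choice $S=\{1,\dots,s\}$ with $s\ge2$ violates (TD).

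## 7. Discussion

A functional response and sparsity can together supply the information that a measurement error correction normally takes from replicates. Theorem 1 says exactly when this happens for uncorrelated errors and independent coefficient functions. Theorems 4 and 5 give the statistical cost.

Several limitations remain. The non-identification results concern second moments, so they are conclusive for Gaussian data but leave room for higher-moment methods. Theorem 2 omits the boundary $r(p-s)=s$. For growing $s$, Condition (A1) is restrictive when the coefficient functions are very smooth. We have not shown that the extra sample size condition for non-Gaussian data, or the logarithm in Corollary 1, is necessary. Finally, the procedure takes $K$ as an input, and we have not studied data-driven tuning.

## Supplementary Material

### S1. Proofs of the Identification Results

**Proof of Theorem 1.** (i) Let $(\beta',\Sigma')$ be compatible, with support $S'$ of size at most $s$. Since $G$ has rank $s$, we have $|S'|=s$, and the vectors $(\Gamma-\Sigma')e_k$, $k\in S'$, form a basis of $L$. Put $\delta_k=\Sigma_{kk}-\Sigma'_{kk}$. Multiplying by $\Omega$ and using (2.2) shows that
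$$e_k+\delta_k\Omega e_k\ \text{ is nonzero and supported on }S,\qquad k\in S'. \tag{S.1}$$

Suppose that $k\in S'\setminus S$. Coordinate $k$ gives $\delta_k=-1/\Omega_{kk}\neq0$, so $k$ has no inactive neighbor. By (TD), it has no active neighbor either. The vector in (S.1) is then zero, which is a contradiction. Hence $S'=S$.

Each $k\in S$ has an inactive neighbor $\ell$, and coordinate $\ell$ of (S.1) gives $\delta_k=0$. Therefore $\Sigma_X\beta'=G$ and $\beta'=\beta$.

(ii) Suppose first that some $j\in S$ has no inactive neighbor. Put $t=\Sigma_{jj}$ and $\Sigma'=\Sigma-te_je_j^\top$. Then
$$\beta'=(\Sigma_X+te_je_j^\top)^{-1}G=\beta-\frac{t}{1+t\Omega_{jj}}\,\Omega e_j\beta_j$$
is supported on $S$ and differs from $\beta$. Since $\beta'^\top G\preceq G^\top\Omega G=\beta^\top G$, the pair is compatible.

Otherwise, some $k\notin S$ has an active neighbor $j$ and no inactive neighbor. Put $t=\Sigma_{jj}$ and
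$$\Sigma'=\Sigma+\frac{e_ke_k^\top}{\Omega_{kk}}-te_je_j^\top,\qquad\beta'=\beta-\frac{\Omega e_k\beta_j}{\Omega_{jk}} .$$
The matrix $\Sigma_X-e_ke_k^\top/\Omega_{kk}$ is positive semidefinite, with kernel spanned by $\Omega e_k$. Since $\Omega_{jk}\ne0$, adding $te_je_j^\top$ makes it positive definite.

The matrix $\beta'$ is supported on $(S\setminus\{j\})\cup\{k\}$, and $\beta'_k=-\Omega_{kk}\beta_j/\Omega_{jk}$. Substitution gives $(\Gamma-\Sigma')\beta'=G$. Finally, $\beta'^\top G=\beta^\top G$ because $e_k^\top\Omega G=\beta_k=0$. The pair is again compatible. ∎

**Proof of Theorem 2.** We use two standard facts (Bochnak et al., 1998). A semialgebraic set has the same dimension as its Zariski closure. A proper subvariety of an irreducible variety has smaller dimension.

(i) Put $k=p-s$. Since $kr>s\ge r$, we have $k\ge2$.

*Alternatives supported in $S$.* Fix $\Gamma_{SS}$, $\Sigma$, and a matrix $\beta_S$ in which every $r$ rows are linearly independent. A compatible alternative supported in $S$ satisfies
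$$\beta'_S-\beta_S=(\Gamma_{SS}-\Sigma'_{SS})^{-1}(\Sigma'_{SS}-\Sigma_{SS})\beta_S,\qquad\Gamma_{S^cS}(\beta'_S-\beta_S)=0 .$$
If $\Sigma'_{SS}-\Sigma_{SS}$ has $t\ge1$ nonzero entries, then $\beta'_S-\beta_S$ has rank $\min(t,r)$. This confines $\Gamma_{S^cS}$ to a subspace of codimension $k\min(t,r)>t$. These subspaces form a semialgebraic family with $t$ parameters, so their union is null. By Fubini's theorem, almost every parameter has no such alternative.

*Other supports.* For $|T|=s$, let $\mathcal M_T$ be the Zariski closure of the set of pairs $(\Gamma,(\Gamma-D)B)$. Here $\Gamma$ is symmetric, $D$ is diagonal, and $B\in\mathbb R^{p\times r}$ is supported on $T$. These varieties are irreducible, and by symmetry they have equal dimension. Counting parameters gives
$$\operatorname{codim}\mathcal M_T\ge kr-s>0. \tag{S.2}$$
The variety $\mathcal M_T$ is invariant under permutations that preserve $T$. It is also invariant under arbitrary changes of $\Gamma_{ab}=\Gamma_{ba}$ when $a,b\notin T$ or $a=b$.

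Suppose that $\mathcal M_S=\mathcal M_T$ with $T\ne S$. We derive a contradiction in each of three cases.

*Case 1: $T^c$ meets $S^c$.* Then $T^c$ also meets $S$, so $\mathcal M_S$ is invariant under changes of one entry of $\Gamma_{S^cS}$. By permutation, it is invariant under changes of the whole block. Take any $(\Gamma,G)$ with $\Gamma_{SS}$ invertible and $G_S$ of rank $r$. Put $D=0$ and $B_S=\Gamma_{SS}^{-1}G_S$, and change $\Gamma_{S^cS}$ so that $\Gamma_{S^cS}B_S=G_{S^c}$. This shows that $(\Gamma,G)\in\mathcal M_S$, contradicting (S.2).

*Case 2: $T^c\subsetneq S$.* Let $\pi$ exchange an element of $T^c$ with an element of $S\setminus T^c$. Since $\pi$ preserves $\mathcal M_S$, we have $\mathcal M_T=\mathcal M_{\pi T}$. As $k\ge2$, Case 1 applies to the pair $T,\pi T$.

*Case 3: $T^c=S$.* Then $k=s$, $r\ge2$, and $\mathcal M_S$ is invariant under changes of $\Gamma_{SS}$. Suppose that $\Gamma_{S^cS}$ is invertible, that $B_S=\Gamma_{S^cS}^{-1}G_{S^c}$ has rank $r$, and that $B_S^\top G_S$ is symmetric. Then some symmetric matrix maps $B_S$ to $G_S$, so $(\Gamma,G)\in\mathcal M_S$. Hence $\operatorname{codim}\mathcal M_S\le r(r-1)/2<s(r-1)$, contradicting (S.2).

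Thus $\mathcal M_S\not\subset\mathcal M_T$ for $T\ne S$, and some polynomial vanishes on $\mathcal M_T$ but not on $\mathcal M_S$. It defines a nonzero polynomial in $(\Sigma_X,\Sigma,\beta_S)$. For almost every parameter, $(\Gamma,G)$ therefore lies in no such $\mathcal M_T$. This excludes all remaining alternatives.

(ii) Fix $\Gamma$ and $\Sigma_{S^cS^c}$. The polynomial map $(\Sigma_{SS},\beta_S)\mapsto(\Gamma-\Sigma)\beta$ goes from dimension $s+sr$ to the smaller dimension $pr$. Its derivative has locally constant rank almost everywhere. By the constant rank theorem, almost every point lies on a fiber of positive dimension.

Nearby points of that fiber are compatible, because $\Sigma$ and $\Sigma_X$ are positive definite and $C_\varepsilon\succeq\delta\beta^\top\beta$. They have different coefficients, because $\beta'=\beta$ forces $\Sigma'_{SS}=\Sigma_{SS}$. ∎

### S2. Proof of Theorem 3

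By Valiant and Vazirani (1986), a polynomial-time algorithm that finds the satisfying assignment of every uniquely satisfiable Boolean formula implies $\mathrm{NP}=\mathrm{RP}$.

Write such a formula using NAND and copy gates. For binary variables, $z=\mathrm{NAND}(x,y)$ holds exactly when $x+y+2z-w=2$ for some binary $w$, which is then unique. Copies and the output constraint are also linear equations. We obtain a system $Fx=b$ with a unique solution $x\in\{0,1\}^N$. By using enough copies, we can make all absolute row and column sums of $F$ at most $5$.

Introduce covariates $(i,0)$ and $(i,1)$ for each variable $i$, and a covariate $\ell$ for each equation. Let $\Gamma$ be symmetric with unit diagonal. Its only nonzero off-diagonal entries, and the moments of a scalar response, are
$$\Gamma_{(i,0),(i,1)}=\tfrac12,\quad\Gamma_{\ell,(i,1)}=\frac{F_{\ell i}}{50},\quad G_{(i,0)}=G_{(i,1)}=\tfrac12,\quad G_\ell=\frac{b_\ell}{50},\quad C_Y=N .$$

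Let $\beta$ be the indicator of $\{(i,x_i):i\le N\}$, and let $\Sigma=\operatorname{diag}(\beta)/2$. Then $(\Gamma-\Sigma)\beta=G$ and $\beta^\top G=N/2$. Each pair block of $\Gamma-\Sigma$ has smallest eigenvalue above $0.19$, and the part involving $F$ has norm at most $0.1$. So this is a valid model with eigenvalues bounded above and below.

Row $(i,0)$ of $(\Gamma-\Sigma')\beta'=G$ forces an active covariate in each pair. A fit with at most $N$ active covariates therefore has exactly one in each pair and no others. The row of the inactive member forces the active coefficient to equal one. The rows $\ell$ then say that the chosen labels solve $Fx=b$. Hence $\beta$ is identified, and its support reveals $x$.

For the second statement, append $m=N^{\lceil1/\delta\rceil}$ independent copies of a fixed rational model on a three-vertex path with one active end. Give each copy its own response coordinate. The equation $(\Gamma-\Sigma')\beta'=G$ separates over the blocks, and each new block needs an active covariate. The proof of Theorem 1(i) uses only this equation and the invertibility of $\Gamma-\Sigma'$, so the enlarged model is identified. It has $s=m+N$ and $r=m+1\ge s-s^\delta$. ∎

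### S3. Proofs of the Upper Bounds

**Proof of Lemma 1.** By (2.2), for every $x\in\mathbb R^p$ and $y\in L$,
$$R\|x-y\|_\infty\ge\|(\Omega x)_{S^c}\|_\infty .$$
For (a), take $x=e_j$ and let $y$ have blocks $x_S$ and $Ax_S$. This gives the lower bound $\omega/R$.

For (b), extend $a$ by zeros, and take $y=\Sigma_Xa$ and $x=\Sigma_Xe_k-\delta e_k$. Choose $\delta$ so that $(x-y)_k=0$. The maximum in (b) is then at least $\max(|1-\delta\Omega_{kk}|,|\delta|\omega)/R$. Considering $|\delta|\le1/(2R)$ and $|\delta|>1/(2R)$ separately, and using $\omega\le R$, gives the bound $\omega/(2R^2)$.

Finally, an isolated inactive index has $G_j=0$. Under (TD), every other index has an inactive neighbor. ∎

We use the following consequence of Koltchinskii and Lounici (2017, Theorem 9). Let $\xi$ be a fixed bounded linear image of $(W,Y)$ whose covariance has norm at most $C$ and trace at most $\tau$. Under (A2), for $t\ge1$ and $\tau+t\le n$, its empirical second moment on any fold, or on the full sample, satisfies
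$$\|\widehat{\operatorname{Cov}}(\xi)-\operatorname{Cov}(\xi)\|\le C\sqrt{(\tau+t)/n} \tag{S.3}$$
with probability at least $1-e^{-t}$.

**Proof of Theorem 4.** Let $t_0$ be a sufficiently large multiple of $\log(p/\alpha)$.

*Part 1: screening.* Condition (A1) gives $\|C_Y\|\le C$, $\operatorname{tr}C_Y\le Cd$ and $\|G\|_F^2\le K^4s$. All $s$ singular values of $G_S$ are at least $\gamma$. Hence $J_0=\{j:\|G_j\|\ge\gamma/2\}$ contains $S$ and has at most $Cs$ elements.

Apply (S.3) to each $(W_j,Y)$ and to $(W_{J_0},Y)$. With probability at least $1-(p+1)e^{-t_0}$,
$$\max_j\|\hat G^{(1)}_j-G_j\|\le\gamma/4,\qquad\|\hat G^{(1)}_{J_0}-G_{J_0}\|\le\gamma/4 .$$
Call this event $\mathcal E_1$. On it, $S\subset J\subset J_0$. By Weyl's inequality, exactly $s$ singular values are kept, and each is at least $3\gamma/4$. Since $Q_1$ is supported on $J$, the smallest singular value of $Q_1GP^\top$ is at least $\gamma/2$.

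The identity $G=\Sigma_XQ_S^\top(\Sigma_X)_{SS}^{-1}Q_SG$ then shows that the smallest singular value of $Q_SGP^\top$ is at least $\gamma^2/2$.

Condition on a first fold in $\mathcal E_1$, and let $Q$ be $Q_1$ or $Q_S$. Put $M=QGP^\top$ and $\Pi=I-GP^\top M^{-1}Q$. Then
$$\Pi L=\{0\},\qquad\Pi x-x\in L\ \text{ for all }x. \tag{S.4}$$
For $Q=Q_S$, the vector $\Pi u$ is zero on $S$ and equals $u_{S^c}-Au_S$ on $S^c$.

*Part 2: a bound in each fixed direction.* Fix $i\in\{2,3\}$, an index $\ell$, a vector $x$, and $1\le t\le t_0$. We claim that, with probability at least $1-Ce^{-t}$, the matrix $\hat\Pi=\hat\Pi^{(i)}(Q)$ exists and
$$\|e_\ell^\top\hat\Pi\|\le C,\qquad|e_\ell^\top(\hat\Pi-\Pi)x|\le C\|x\|\big(\sqrt{t/n}+\iota\big). \tag{S.5}$$

Put $V=QW$, $Z=PY$, $g^\top=G_\ell P^\top M^{-1}$ and $f=W_\ell-g^\top V$. Then $\|g\|\le C$ and $\operatorname{Cov}(Z,f)=0$. Let bold letters denote data matrices from fold $i$. We have $e_\ell^\top\Pi=e_\ell^\top-g^\top Q$ and $e_\ell^\top\hat\Pi=e_\ell^\top-\hat g^\top Q$, where
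$$\hat g-g=(\mathbf Z^\top\mathbf V)^{-1}\mathbf Z^\top\mathbf f .$$

In the general case, write this as $\hat M^{-\top}z$, with $z=\widehat{\operatorname{Cov}}(Z,f)$. By (S.3), both $\|z\|$ and $\|\hat M-M\|$ are at most $C\sqrt{(s+t)/n}$. Applying (S.3) to the two scalar variables $x^\top Q^\top M^{-\top}Z/\|x\|$ and $f$ gives
$$|x^\top Q^\top M^{-\top}z|\le C\|x\|\sqrt{t/n}.$$
Replacing $M$ by $\hat M$ adds at most $C\|x\|(s+t)/n$. This proves (S.5) with $\iota=s/n$.

In the Gaussian case, an exact identity removes the term $s/n$. The case $f=0$ is immediate, so write $f=\sigma\zeta$ with $\zeta$ standard normal and $0<\sigma\le C$. Put $b=\operatorname{Cov}(V,\zeta)$ and $V_0=V-b\zeta$. Then $\|b\|\le C$, the pair $(V_0,Z)$ is independent of $\zeta$, and $\operatorname{Cov}(V_0,Z)=M$.

Let $w=(\mathbf Z^\top\mathbf V_0)^{-1}\mathbf Z^\top\boldsymbol\zeta$. Since $\mathbf Z^\top\mathbf V=\mathbf Z^\top\mathbf V_0(I+wb^\top)$,
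$$\hat g-g=\frac{\sigma w}{1+b^\top w}.$$
Given $(\mathbf V_0,\mathbf Z)$, the vector $w$ is centered Gaussian. By (S.3), its conditional covariance is at most $CI/n$ with probability at least $1-e^{-t}$. Gaussian tail bounds now give, with probability at least $1-Ce^{-t}$,
$$|b^\top w|\le\tfrac12,\qquad\|w\|\le C,\qquad|w^\top Qx|\le C\|x\|\sqrt{t/n}.$$
This proves (S.5) with $\iota=0$.

*Part 3: the event $\mathcal E$.* Define
$$\rho^{(i)}=(\hat\Pi^{(i)}-\Pi)\Sigma_X+\hat\Pi^{(i)}(\hat\Gamma^{(4)}-\Gamma),$$
with infinite entries if $\hat\Pi^{(i)}$ is undefined. Use (S.5) for the first term. For the second, condition on fold $i$ and apply (S.3) to two scalar variables on fold 4. This gives
$$\mathbb P\big\{|\rho^{(i)}_{\ell j}|>C_2(\sqrt{t/n}+\iota)\big\}\le Ce^{-t},\qquad1\le t\le t_0, \tag{S.6}$$
where we take $C_2$ at least as large as the constant in (S.5).

Put $\eta=C_2(\sqrt{t_0/n}+\iota)$. Let $\mathcal E$ be the part of $\mathcal E_1$ on which the following hold:

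- all entries of $\rho^{(i)}$ and $\hat\Pi^{(i)}-\Pi$ are at most $\eta$ in absolute value, for both $i$ and both $Q$;
- $\|\hat\Gamma_{SS}-\Gamma_{SS}\|\le1/(4K)$ and $\|\hat G_S\|\le2K^2$.

A union bound, with the second item bounded unconditionally by (S.3), gives $\mathbb P(\mathcal E^c)\le Cp^2e^{-t_0}\le\alpha$.

Choose first $C_1$, and then the constant in the sample size conditions, so that
$$(1+2qK)\eta\le\lambda\le\frac{\kappa}{16q^2K}. \tag{S.7}$$
This is possible in the non-Gaussian case because $s/\kappa\le\max\{s\min(s,\kappa^{-2}),\kappa^{-2}\}$.

*Part 4: selection.* For $v\in\mathcal V_j$, put $u=v-\Sigma e_j$. Then $\|u\|_1\le2qK$ and
$$\hat\Pi^{(i)}(\hat\Gamma^{(4)}e_j-v)=\Pi\Sigma_Xe_j+\rho^{(i)}e_j-\hat\Pi^{(i)}u. \tag{S.8}$$
The identity (S.8) holds for every $v$. For $v\in\mathcal V_j$, it gives on $\mathcal E$
$$\big|\Psi_j(Q,v)-\|\Pi(\Sigma_Xe_j-u)\|_\infty\big|\le\lambda. \tag{S.9}$$

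If $j\in S$, take $u=0$. Since $\Sigma_Xe_j\in L$, the index $j$ is selected.

If $k\in J\setminus S$, then (S.4) gives $\Pi(\Sigma_Xe_k-u)=\Sigma_X(e_k-a)-u$ for some $a$ supported on $S$. By (A4)(b), this vector has a coordinate of size at least $\kappa$ outside $N_k$. Hence $\Psi_k(Q_1,v)\ge\kappa-\lambda>\lambda$ for all $v\in\mathcal V_k$. Thus $\hat S=S$ on $\mathcal E$.

*Part 5: calibration.* Take $Q=Q_S$, $j\in S$, and $u$ supported on $N_j$. By (A4)(a),
$$\|\hat\Pi^{(2)}u\|_\infty\ge(\kappa-q\eta)\|u\|_\infty .$$
The maximal determinant in Step 3 is therefore nonzero. By Cramer's rule, each row of $\hat\Pi^{(2)}$ restricted to $N_j$ is a combination of the rows in $I_j$, with coefficients in $[-1,1]$. Consequently,
$$\|(\hat\Pi^{(3)}u)_{I_j}\|_\infty\ge\Big(\frac{\kappa-q\eta}{q}-2q\eta\Big)\|u\|_\infty\ge\frac{\kappa}{2q}\|u\|_\infty .$$
So $\hat v_j$ exists, and (S.8) yields
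$$\|\hat v_j-\Sigma e_j\|_\infty\le\frac{2q}{\kappa}\max_{\ell\in I_j}|\rho^{(3)}_{\ell j}|\le\frac{2q\eta}{\kappa}.$$

The set $I_j$ computed with $Q_S$ depends only on folds 1 and 2. Given fold 1, it is independent of $\rho^{(3)}$. Integrating (S.6) bounds the conditional second moment of $\min(|\rho^{(3)}_{\ell j}|,\eta)$ by $C(n^{-1}+\iota^2)$. Hence
$$\mathbb E\big[\|\hat\Sigma-\Sigma_{SS}\|_F^2\mathbf 1_{\mathcal E}\big]\le Cs\kappa^{-2}(n^{-1}+\iota^2). \tag{S.10}$$
Each row and column of $\hat\Sigma-\Sigma_{SS}$ has at most $q$ nonzero entries. Its operator norm on $\mathcal E$ is therefore at most $2q^2\eta/\kappa\le1/(4K)$.

*Part 6: estimation.* On $\mathcal E$, the inverses that define $\hat\beta$ and $\beta^\circ$ have norm at most $2K$, and $\|\beta^\circ\|\le C$. The identity
$$\hat\beta_S-\beta^\circ_S=(\hat\Gamma_{SS}-\hat\Sigma)^{-1}(\hat\Sigma-\Sigma_{SS})\beta^\circ_S$$
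and (S.10) prove the second bound in (5.2).

Next, $(\hat\Gamma_{SS}-\Sigma_{SS})(\beta_S^\circ-\beta_S)$ is the centered sample average of $W_S(Y-\beta^\top W)^\top$. By (A2) and Minkowski's inequality, $\mathbb E\|\xi\|^4\le C\{\operatorname{tr}\operatorname{Cov}(\xi)\}^2$ for each linear image $\xi$ of $(W,Y)$. Thus
$$\mathbb E\big[\|\beta^\circ-\beta\|_F^2\mathbf 1_{\mathcal E}\big]\le\frac Cn\,\mathbb E\big[\|W_S\|^2\|Y-\beta^\top W\|^2\big]\le\frac{Csd}{n}.$$
The sample size conditions give $n\iota^2\kappa^{-2}\le\max(s,\kappa^{-2})$. The first bound in (5.2) follows. ∎

**Proof of Corollary 1.** The vector $u=v-\Sigma e_j$ now has at most $2q$ nonzero entries, and still $\|u\|_1\le2qK$. Parts 1–4 apply, with the support of $u$ in place of $N_k$. By (S.9) and (A4)(a), $\|\hat v_j-\Sigma e_j\|_\infty\le2\lambda/\kappa$ for $j\in S$.

Since $\Sigma$ is symmetric, every entry of $\hat\Sigma-\Sigma_{SS}$ obeys the same bound. Each row and column has at most $2q$ nonzero entries. The operator norm is therefore at most $4q\lambda/\kappa\le1/(4K)$, and the squared Frobenius norm is at most $8qs\lambda^2/\kappa^2$. Part 6 gives the risk bound.

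For the last assertion, note that all minors of $\Omega$ are nonzero for almost every $\Sigma_X$. Let $u$ have at most $2q$ nonzero entries. If $u_{S^c}=Au_S$, then $(\Omega u)_{S^c}=0$, so $u=0$. If $u=\Sigma_X(e_k-a)$ with $k\notin S$ and $a$ supported on $S$, then $(\Omega u)_{S^c\setminus\{k\}}=0$. Again $u=0$, which is impossible. Finite-dimensional subspaces are closed and there are finitely many supports, so some $\kappa>0$ works. ∎

**Proof of Corollary 2.** Selection consistency follows from Lemma 1 and Theorem 4. In the population,
$$G_{S^c}=AG_S,\qquad A\Gamma_{SS}-\Gamma_{S^cS}=A\Sigma_{SS},$$
and no column of $A$ vanishes. On $\{\hat S=S\}$, the estimator $\tilde\beta$ is therefore a function of $(\hat\Gamma,\hat G)$ that is Fréchet differentiable at $(\Gamma,G)$ and takes the value $\beta$ there. The Hilbert space central limit theorem and the delta method complete the proof. ∎

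### S4. Proof of Theorem 5

Put $\omega=32\kappa\le0.32$, and choose orthonormal $\phi_1,\dots,\phi_d\in H$. We use $s$ independent blocks of covariates. Block $i$ has a scalar response $y_i$, and $Y=\sum_{i\le s}y_i\phi_i$. Unused covariates are independent, standard normal, inactive and measured exactly. The variables $\xi_i$ below are independent standard normal. We use the lemmas of Assouad and Fano as given in Tsybakov (2009, Chapter 2).

*The term $s/(n\kappa^2)$.* For $v\in[1,2]$, consider the block
$$X_1=\sqrt v\,\xi_1,\qquad X_2=\omega X_1+\xi_2,\qquad X_3=X_2+\xi_3,$$
$$U=(\sqrt{3-v}\,\xi_4,0,0),\qquad y=X_1/v+\sqrt{1-1/v}\,\xi_5 .$$
Its graph is the path $1,2,3$, with edge weights $\omega$ and $1$. The absolute row sums of $\Omega$ are at most $4$, and the block of $\Gamma$ has trace at most $7$. By Lemma 1, products of these blocks belong to $\mathcal P$.

The variable $W_3-W_2$ is independent of $(y,W_1,W_2)$, whose covariance is
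$$\begin{pmatrix}1&1&\omega\\1&3&\omega v\\\omega&\omega v&1+\omega^2v\end{pmatrix}.$$
This matrix has determinant at least $2$ and trace at most $6$. The Kullback–Leibler divergence between the values $v$ and $v'$ is thus at most $C\omega^2(v-v')^2$ per observation.

Let each block take $v\in\{1,1+h\}$, where $h=c\min\{1,1/(\omega\sqrt n)\}$. The two coefficients differ by at least $h/2$. Assouad's lemma gives
$$\mathcal R_n\ge cs\min\{1,1/(n\kappa^2)\}.$$

*The term $sd/n$.* If $sd<64$, then $d\le\kappa^{-2}$ and the preceding bound suffices. Otherwise, keep the covariates above with $v=1$. Replace the response by $Y=\beta^\top X+\varepsilon$, where $\varepsilon$ is standard normal on the span of $\phi_1,\dots,\phi_d$. In that basis, take
$$\beta_S=[I_s,0]+hE/\sqrt d,\qquad E\in\{-1,1\}^{s\times d}.$$

For an absolute constant $C_0$, at least half of the sign matrices have $\|E\|\le C_0\sqrt d$. For $h\le1/(2C_0)$, these matrices give models in $\mathcal P$. By Hoeffding's inequality and greedy packing, at least $e^{sd/8}/2$ of them differ pairwise in at least $sd/4$ entries.

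The squared distances between the corresponding coefficients lie in $[h^2s,4h^2s]$. The divergences for $n$ observations are at most $2nh^2s$, even if $X$ is observed. Fano's lemma with $h^2=c\min(1,d/n)$ gives $\mathcal R_n\ge cs\min(1,d/n)$. This proves (i).

*The sample size threshold.* Use blocks of size $m=\lfloor p/s\rfloor\ge3$. Choose $a\in\{1,2\}$ and $\ell\in\{3,\dots,m\}$, and put $b=3-a$. Define
$$y=X_a=\xi_0,\qquad X_b=\xi_0+\xi_1,\qquad U_a=\xi_2,\qquad X_\ell=\omega X_b+\xi_\ell .$$
The remaining covariates are $X_i=\xi_i$, and all other errors are zero. The graph is the path $a,b,\ell$, with weights $1$ and $\omega$. The same row sum and trace bounds apply to this path, so products of these blocks belong to $\mathcal P$.

Let $P_0$ be the law of $n$ observations of one block when $\omega=0$. It does not depend on $a$. The likelihood ratio of the model $(a,\ell)$ with respect to $P_0$ is
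$$\Lambda_\ell=\prod_{i=1}^n\exp\big(\omega W_{ib}W_{i\ell}-\omega^2W_{ib}^2/2\big).$$
For $\ell\ne\ell'$, we have $\mathbb E_0\Lambda_\ell\Lambda_{\ell'}=1$. Also $\mathbb E_0\Lambda_\ell^2=(1-4\omega^2)^{-n/2}\le e^{4n\omega^2}$.

Let $\bar P_a$ be the uniform mixture over $\ell$. The assumption in (ii), with $c$ small, ensures that $4n\omega^2\le(\log m)/8$. Therefore
$$\chi^2(\bar P_a,P_0)\le\frac{m^{1/8}-1}{m-2}\le\frac{m-1}{8(m-2)}\le\frac14 .$$
The total variation distance between $\bar P_1$ and $\bar P_2$ is thus at most $1/2$. Under the uniform prior, every guess of $a$ is wrong with probability at least $1/4$.

Give the blocks independent uniform priors. The posterior factorizes, so all $s$ labels are guessed correctly with probability at most $(3/4)^s$. Within a block, the two possible coefficient matrices are at squared distance $2$. An estimate that is at least as close to the wrong one has squared error at least $1/2$. The Bayes risk is therefore at least $s/8$, which proves (ii).

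*Conclusion.* If $p\ge3s^2$, then $\log(p/s)\ge(\log p)/2$. The lower bounds in (iii) follow from (i) and (ii), and the zero estimator has risk at most $K^2s$.

For $n\ge Cn_*$ with $C$ large, (5.1) holds with $\alpha=1/(n\kappa^2)$. Projection onto the ball of radius $K\sqrt s$ does not increase the loss. After projection, the event $\mathcal E^c$ contributes at most $4K^2s/(n\kappa^2)$ to the risk. Theorem 4 completes the proof. ∎

## References

Barber, R. F., M. Reimherr, and T. Schill (2017). The function-on-scalar lasso with applications to longitudinal GWAS. *Electronic Journal of Statistics 11*, 1351–1389.

Ben-Moshe, D. (2021). Identification of linear regressions with errors in all variables. *Econometric Theory 37*. arXiv:1404.1473.

Bochnak, J., M. Coste, and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

Chalak, K. and D. Kim (2020). Measurement error in multiple equations: Tobin's q and corporate investment, saving, and debt. *Journal of Econometrics 214*, 413–432.

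Chen, Y., J. Goldsmith, and R. T. Ogden (2016). Variable selection in function-on-scalar regression. *Stat 5*, 88–101.

Datta, A. and H. Zou (2017). CoCoLasso for high-dimensional error-in-variables regression. *The Annals of Statistics 45*, 2400–2426.

Geraci, V. J. (1976). Identification of simultaneous equation models with measurement error. *Journal of Econometrics 4*, 263–283.

Gupta, M. S. K., D. Das, A. K. Tangirala, and S. Narasimhan (2026). Multivariate linear regression without prior assumptions. arXiv:2609.10477.

Kang, H., A. Zhang, T. T. Cai, and D. S. Small (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *Journal of the American Statistical Association 111*, 132–144.

Katiyar, A., J. Hoffmann, and C. Caramanis (2019). Robust estimation of tree structured Gaussian graphical models. *International Conference on Machine Learning*.

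Klepper, S. and E. E. Leamer (1984). Consistent sets of estimates for regressions with errors in all variables. *Econometrica 52*, 163–183.

Koltchinskii, V. and K. Lounici (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli 23*, 110–133.

Lee, K., Y. Bresler, and M. Junge (2012). Subspace methods for joint sparse recovery. *IEEE Transactions on Information Theory 58*, 3613–3641.

Loh, P.-L. and M. J. Wainwright (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *The Annals of Statistics 40*, 1637–1664.

Molstad, A. J., G. Weng, C. R. Doss, and A. J. Rothman (2021). An explicit mean-covariance parameterization for multivariate response linear regression. *Journal of Computational and Graphical Statistics 30*. arXiv:1808.10558.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica 18*, 375–389.

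Rosenbaum, M. and A. B. Tsybakov (2010). Sparse recovery under matrix uncertainty. *The Annals of Statistics 38*, 2620–2651.

Schmidt, R. O. (1986). Multiple emitter location and signal parameter estimation. *IEEE Transactions on Antennas and Propagation 34*, 276–280.

Sun, Y. and G. Y. Yi. Estimation and variable selection under the function-on-scalar linear model with covariate measurement error. *Statistica Sinica*, preprint SS-2023-0100. doi:10.5705/ss.202023.0100.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Valiant, L. G. and V. V. Vazirani (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science 47*, 85–93.

Wu, J., Z. Zheng, Y. Li, and Y. Zhang (2020). Scalable interpretable learning for multi-response error-in-variables regression. arXiv:2005.04914.

Zahin, A., R. Anguluri, L. Sankar, O. Kosut, and G. Dasarathy (2022). Robust model selection of Gaussian graphical models. arXiv:2211.05690.
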